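# Reconstruction of acyclic networks of stationary processes beyond their pattern

Claude

*Autonomous unpublished manuscript*

**Abstract—** Separation tests recover an acyclic network only up to its pattern. For random variables nothing more can be recovered unless the mechanisms or the noises are restricted. We show that this limit does not hold for stationary processes. We consider acyclic networks without hidden nodes, with arbitrary time-invariant mechanisms (possibly nonlinear and non-causal) and arbitrary independent stationary noises. No two graphs generate the same set of laws. For a weakly mixing law whose past and future have a joint density, we determine exactly which graphs generate it. For vector-valued nodes with additive white Gaussian noise we find a threshold. If the error made by truncating the mechanisms to $n$ lags is $O(n^{-\alpha})$ with $\alpha>1/2$, all graphs with the same pattern generate the law. For $\alpha<1/2$, every acyclic graph is the unique smallest explanation of some such network. For irreducible aperiodic finite Markov chains, the additional orientation test reduces to finitely many linear programs.

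## I. INTRODUCTION

A basic task in the study of interconnected systems is to infer from passive measurements which component drives which. For random variables, conditional independence determines a faithful Directed Acyclic Graph (DAG) up to its *pattern*, that is, its skeleton and its inverted forks with non-adjacent parents [2]. Materassi [1] carried this theory to stationary processes linked by linear, possibly non-causal, filters. He showed that Wiener filtering defines a semi-graphoid, obtained a graph from every ordering of the processes, and recovered the pattern under faithfulness.

The pattern is all that separation statements can reveal. It is natural to ask whether it is also all that the law of the signals can reveal when the form of the mechanisms is unknown. In the static case the answer is yes. Every random variable can be written as a function of any other one and of an independent noise, so graphs with the same pattern generate the same laws [3]. Accordingly, methods that orient further edges assume something more, such as additive noise, non-Gaussian linear models, spectral independence, minimum phase or precedence in time (see [4], [5], [6], [7]).

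The static argument can be applied to entire trajectories, but the mechanism it produces need not be time-invariant. The goal of this paper is to determine what time invariance alone reveals. The main results are the following.

- For weakly mixing laws whose past and future have a joint density with respect to a product measure, a DAG generates the law exactly when its separations hold and, at each node, two copies of the node drawn independently given its parents are jointly ergodic with those parents (Theorem 14).
- Every DAG is the unique smallest graph generating some faithful finite-alphabet law. Hence no two DAGs are equivalent (Corollary 17).
- With vector-valued nodes and additive white Gaussian noise, reconstruction beyond the pattern is impossible when the memory of the mechanisms decays as $n^{-\alpha}$ with $\alpha>1/2$. It is possible on every DAG, for suitable mechanisms, when $\alpha<1/2$ (Theorem 21).
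- For irreducible aperiodic finite Markov chains with rational transition probabilities, the additional condition is decidable (Theorem 23).

These are statements about exact laws. We do not provide a test based on a finite record.

The closest earlier work is in ergodic theory and nonlinear filtering. Thouvenot [8] characterized the factors of a process that have an independent white complement. Factors without such a complement are classical [9], and the case of Markov chains is studied in [10]. Our ergodicity condition is relative weak mixing [11]. The construction in Theorem 11 adapts almost block independence [12] and Berbee's coupling [13]. Lemma 12 is a zero-one law of the kind used in [13], [14]; a related conditional mixing property is assumed in [15]. Hidden sign symmetries are known to produce phase transitions in filtering [16], and our Gaussian example borrows the hierarchical idea of [17]. Theorem 23 is related to the criteria in [18], [19]. To our knowledge, the classification of graphs against arbitrary stationary noises and the memory threshold are new.

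Section II introduces the models. Section III determines when one process can be generated from another. Section IV applies this to graphs, Section V establishes the threshold, and Section VI treats finite-state networks.

**Notation:**

- Processes are indexed by $\mathbb Z$ and take values in standard Borel spaces.
- $T$: the shift, $(Tx)(t):=x(t+1)$.
- $y_{\le0}$, $y_{\ge n}$, $y_B$: restrictions of $y$ in time.
- $x_O$: the processes at a set of nodes $O$; $pa(v)$: the parents of $v$.
- $\|\cdot\|$: total variation distance, with values in $[0,1]$.
- White: independent and identically distributed in time.

## II. A CLASS OF MODELS FOR NONLINEAR DYNAMIC NETWORKS

We remove linearity from the model of [1] and replace uncorrelated noises with independent ones.

**Definition 1 (Filter):** A filter is a map between sequence spaces of the form $f(x)(t)=f_0(T^tx)$, with $f_0$ Borel.

**Definition 2 (Generation):** Let $(x,y)$ be jointly stationary. We write $x\rightsquigarrow y$ if there are a filter $f$ and a stationary process $e$, independent of $x$, such that $(x,f(x,e))$ has the law of $(x,y)$.

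**Definition 3 (Network):** A network on a DAG $G$ is a family of processes
$$x_v=f_v(x_{pa(v)},e_v),\tag{1}$$
where the $f_v$ are filters and the $e_v$ are mutually independent stationary processes. The set of laws of networks on $G$ is denoted by $\mathcal M(G)$.

Membership in $\mathcal M(G)$ is unchanged when each signal passes through its own invertible filter, for instance an unknown sensor delay.

**Definition 4 (I-graph):** $G$ is an I-graph for a law if every $d$-separation in $G$ implies the corresponding conditional independence of entire trajectories. The law is faithful to $G$ if the converse also holds.

By [2], $G$ is an I-graph exactly when, in a topological order, each $x_v$ is conditionally independent of its predecessors given its parents.

**Lemma 5:** A stationary law belongs to $\mathcal M(G)$ if and only if $G$ is an I-graph for it and $x_{pa(v)}\rightsquigarrow x_v$ for every $v$.

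*Proof:* In (1), $e_v$ is independent of the predecessors of $v$, which gives both conditions. Conversely, use in (1) independent copies of the noises provided by Definition 2. By induction along a topological order, each node has the prescribed conditional law given its predecessors. ∎

### A. Dependence between past and future

A stationary process $x$ is *weakly mixing* if the absolute autocovariances of every bounded function of $x$ tend to zero in Cesàro mean. Filters of white noise and irreducible aperiodic finite Markov chains are weakly mixing.

**Definition 6:** A stationary process is *dominated* if the joint law of its past ($t\le0$) and its future ($t>0$) is absolutely continuous with respect to a product of probability measures on the past and on the future. It is *nondegenerate* if it is equivalent to such a product.

Both properties pass to memoryless functions of the process, and so to subsets of its components. A process with finite mutual information between past and future is dominated. In particular, so is every finite Markov chain.

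### B. Additive networks

**Definition 7:** A stationary noise in $\mathbb R^d$ is *regular* if it is nondegenerate and its law is equivalent to its translate by every square-summable sequence.

Gaussian noises whose spectrum is rational and positive definite on the unit circle are regular. Indeed, their Cameron–Martin space is $\ell^2$. Their covariance operator is boundedly invertible with Hilbert–Schmidt off-diagonal blocks, so the Feldman–Hájek theorem gives nondegeneracy.

**Definition 8:** An additive network has the form $x_v=F_v(x_{pa(v)})+e_v$, where $F_v$ is a filter and $m_v:=F_v(x_{pa(v)})$ is square integrable. Its *memory* is
$$\delta(n):=\max_v\Big(E\,\big|m_v(0)-E[m_v(0)\mid x_{pa(v)}(t),\,|t|\le n]\big|^2\Big)^{1/2}.$$

For the rational transfer functions of [1], $\delta(n)$ decays exponentially.

## III. CONDITIONAL REPLICAS

In this section $(x,y)$ is jointly stationary and $\nu_x$ is the conditional law of $y$ given the entire trajectory $x$. We choose it so that $\nu_{Tx}=T\nu_x$ on an invariant set of full measure.

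**Definition 9:** The *replica process* of $y$ over $x$ is the stationary process $(x,y,y')$ in which, given $x$, the trajectories $y$ and $y'$ are independent with law $\nu_x$. We also define
$$\beta_x(n):=\int\big\|\nu_x(y_{\ge n}\in\cdot\mid y_{\le0})-\nu_x(y_{\ge n}\in\cdot)\big\|\,d\nu_x,\qquad \beta(n):=E\beta_x(n).$$

We start with an obstruction that applies to every stationary noise.

**Theorem 10:** If $(x,y)$ is weakly mixing and $x\rightsquigarrow y$, then the replica process is ergodic.

*Proof:* We recall a standard fact. Let $a$ be weakly mixing and let $b$ be stationary and independent of $a$. For bounded $\varphi,\psi$ with $E\varphi(a)=0$, the time averages of $\varphi(a)\psi(b)$ tend to zero in $L^2$, as a variance computation shows. A bounded invariant function of $(a,b)$ is therefore orthogonal to all such products, and so is a function of $b$ alone.

Now let $e'$ be a copy of $e$ independent of $(x,e)$. The process $(x,f(x,e),f(x,e'))$ has the replica law. Let $H$ be a bounded invariant function of it. Taking $a=(x,f(x,e))$ and $b=e'$ shows that $H$ is a function of $e'$. By symmetry it is also a function of $e$. Since $e$ and $e'$ are independent, $H$ is constant. ∎

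Next we construct a mechanism.

**Theorem 11:** If $\beta(n)\to0$, then $x\rightsquigarrow y$ with a white noise.

*Proof:* Choose integers $m_k\ge1$ and numbers $1>p_1>p_2>\dots>0$ such that
$$\sum_k\big(\beta(m_k)+m_kp_k\big)<\infty.$$
Let $e(t)=(U(t),V_1(t),V_2(t),\dots)$ consist of independent uniform variables on $[0,1]$. Call $t$ a $k$-marker if $U(t)<p_k$. A $k$-block runs from a $k$-marker up to, but not including, the next one. Each $(k+1)$-block is a finite union of $k$-blocks. Write $\nu_x^B$ for the marginal of $\nu_x$ on $B$.

We construct filters $y^k$ of $(x,U,V_1,\dots,V_k)$ with the following property: given $(x,U)$, the restrictions of $y^k$ to the $k$-blocks $B$ are independent, with laws $\nu_x^B$. For $k=1$, sample each block using the value of $V_1$ at its left end.

Suppose $y^k$ is given. Let $B$ be a $(k+1)$-block, made of the consecutive $k$-blocks $B_1,\dots,B_r$ with left ends $t_1,\dots,t_r$. Let $B_j^\circ$ be $B_j$ without its first $m_k$ sites.

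Define a coupling $(\xi,\zeta)$ of $\bigotimes_j\nu_x^{B_j}$ and $\nu_x^B$ from left to right. Given the earlier pairs, draw $\xi_{B_j}$ from $\nu_x^{B_j}$, and draw $\zeta_{B_j}$ from the conditional law under $\nu_x$ given the earlier blocks of $\zeta$. Couple these two draws so that they agree on $B_j^\circ$ with maximal probability. By convexity of total variation,
$$P(\xi_{B_j^\circ}\ne\zeta_{B_j^\circ})\le\beta_{T^{t_j-1}x}(m_k).$$

Now sample $y^{k+1}_B$ from the conditional law of $\zeta$ given $\xi=y^k_B$, using $V_{k+1}(t_1)$. Then $y^{k+1}$ has the required conditional law. On standard Borel spaces all these kernels can be chosen Borel in $x$. We choose them for the countably many block configurations with $t_1=0$ and extend them by the shift, so $y^{k+1}$ is a filter.

The origin is among the first $m_k$ sites of its $k$-block with probability at most $m_kp_k$. Since $U$ is independent of the stationary process $x$,
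$$P\big(y^{k+1}(0)\ne y^k(0)\big)\le m_kp_k+\beta(m_k).$$
By the Borel–Cantelli lemma, each $y^k(t)$ is eventually constant in $k$. The limit defines a filter $f(x,e)$.

A finite interval $I$ lies in a single $k$-block with probability at least $1-|I|p_k$, and this event depends only on $U$. On this event $y^k_I$ has conditional law $\nu_x^I$. Hence $f(x,e)$ has conditional law $\nu_x$. ∎

To connect the two theorems, define on the replica process
$$d:=\lim_{n\to\infty}\big\|\nu_x(y_{\ge n}\in\cdot\mid y_{\le0})-\nu_x(y_{\ge n}\in\cdot\mid y'_{\le0})\big\|,\tag{2}$$
where the same conditional kernel is evaluated at the two pasts. The sequence is non-increasing, so the limit exists.

**Lemma 12:** Let $(x,y)$ be dominated. If the replica process is ergodic, or if $d<1$ almost surely, then $\beta(n)\to0$. If $(x,y)$ is nondegenerate, then $d<1$ almost surely.

*Proof:* A product law on the past and future of $(x,y)$ remains a product after conditioning on $x$. By Bayes' formula, $\nu_x$ is thus almost surely absolutely continuous with respect to a product, and hence with respect to the product of its own marginals:
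$$d\nu_x=g_x(y^-,y^+)\,d\nu_x^-\,d\nu_x^+,$$
where $y^-=y_{\le0}$ and $y^+=y_{>0}$.

In the nondegenerate case $g_x>0$ almost everywhere. The two predictions of $y^+$ are then equivalent, so $d<1$. In general, their Hellinger affinity has conditional mean
$$\int\Big(\int\sqrt{g_x}\,d\nu_x^-\Big)^2d\nu_x^+>0,$$
so $P(d<1)>0$. Under either hypothesis of the lemma we obtain
$$\liminf_{n\to\infty}d\circ T^n<1\quad\text{almost surely},\tag{3}$$
by the ergodic theorem in the first case and by Poincaré recurrence in the second.

Fix a typical $x$, so that (3) holds $\nu_x\otimes\nu_x$-almost surely. For $A\in\bigcap_n\sigma(y_{\ge n})$, Lévy's zero-one law gives
$$d\circ T^n\ge\big|\nu_x(A\mid y_{\le n})-\nu_x(A\mid y'_{\le n})\big|\longrightarrow|1_A(y)-1_A(y')|.$$
By (3), $\nu_x(A)\in\{0,1\}$. The future tail is therefore trivial under $\nu_x$.

The distance in the definition of $\beta_x(n)$ equals
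$$\tfrac12\int\Big|E_{\nu_x^+}\big[g_x(y^-,\cdot)\mid y_{\ge n}\big]-1\Big|\,d\nu_x^+ .$$
It tends to zero by reverse martingale convergence. Bounded convergence completes the proof. ∎

Together, these results give an exact criterion.

**Theorem 13:** If $(x,y)$ is weakly mixing and dominated, the following are equivalent:

1. $x\rightsquigarrow y$;
2. the replica process of $y$ over $x$ is ergodic;
3. $\beta(n)\to0$;
4. $x\rightsquigarrow y$ with a white noise.

*Proof:* Theorem 10, Lemma 12 and Theorem 11 give $1\Rightarrow2\Rightarrow3\Rightarrow4$, and $4\Rightarrow1$ is immediate. ∎

## IV. THE GRAPHS THAT GENERATE A LAW

In [1, Theorem 28] every ordering of the processes yields an I-graph. We can now say which orderings yield a network. Call a set of nodes $O$ *exogenous* if $x_O\rightsquigarrow x$.

**Theorem 14:** Let $x=(x_v)$ be weakly mixing and dominated, and let $G$ be a DAG with a fixed topological order. The following are equivalent:

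1. the law of $x$ belongs to $\mathcal M(G)$;
2. $G$ is an I-graph, and the replica process of $x_v$ over $x_{pa(v)}$ is ergodic for every $v$;
3. $G$ is an I-graph, and every initial segment of the order is exogenous.

In this case all the noises can be taken white.

*Proof:* Lemma 5 and Theorem 13 give $1\Leftrightarrow2$ and the last statement.

Assume 1 and let $O$ be an initial segment. Then $x$ is a filter of $x_O$ and of the noises outside $O$, which are independent of $x_O$. This gives 3.

Assume 3 and let $O$ be the set of predecessors of $v$. Then $x_O\rightsquigarrow x_v$, so $\beta(n)\to0$ for this pair. The conditional laws of $x_v$ given $x_O$ and given $x_{pa(v)}$ coincide. Hence $(x_{pa(v)},x_v)$ has the same coefficients $\beta(n)$, and 2 follows from Theorem 13. ∎

The additional condition in Theorem 14 is sensitive to the direction of an edge.

**Definition 15:** A stationary pair $(a,b)$ is *one-way* if $a\rightsquigarrow b$ holds and $b\rightsquigarrow a$ fails.

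The simplest example is the classical two-to-one code
$$b(t)=a(t)\,a(t-1),\tag{4}$$
with $a$ white and uniform on $\{\pm1\}$. Two replicas of $a$ over $b$ satisfy $a'=a$ or $a'=-a$, each with probability $1/2$. Thus $a(0)a'(0)$ is invariant and not constant, and Theorem 10 excludes $b\rightsquigarrow a$.

**Theorem 16:** Let $(a,b)$ be one-way and let $x$ be any network on $G$. For each edge $u\to v$ take a copy of $(a,b)$, independent of $x$ and of the other copies. Append its first component to $x_u$ and its second component to $x_v$. The law of the resulting process $\bar x$ belongs to $\mathcal M(G')$ if and only if the DAG $G'$ contains every edge of $G$. If $x$ is faithful to $G$, so is $\bar x$.

*Proof:* Treat each copy of $a$ as part of the noise at the tail of its edge, and generate $b$ at the head. This realizes $\bar x$ on $G$, and so on every DAG containing $G$.

Conversely, realize $\bar x$ on $G'$ and fix a topological order of $G'$. Let $(a,b)$ be the copy attached to an edge $u\to v$ of $G$.

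Suppose that $v$ precedes $u$. The processes at the predecessors of $u$ consist of $b$ and of other coordinates $r$, which are independent of $b$. The process $a$ is a filter of $(b,r,e_u)$, and $(r,e_u)$ is stationary and independent of $b$. Hence $b\rightsquigarrow a$, a contradiction.

So $u$ precedes $v$. If $u\to v$ is not in $G'$, then $a$ and $b$ are conditionally independent given the parents of $v$ in $G'$. The processes at those parents are independent of $(a,b)$. Thus $a$ and $b$ are independent, and again $b\rightsquigarrow a$.

Finally, the appended processes are independent of $x$. Every conditional independence among the nodes of $\bar x$ therefore holds for $x$, which proves the statement on faithfulness. ∎

**Corollary 17:** For DAGs on the same nodes, $\mathcal M(G)\subseteq\mathcal M(G')$ if and only if $G\subseteq G'$. Moreover, every DAG is the unique smallest graph generating some faithful network with finite alphabets, white noises and mechanisms with one lag.

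*Proof:* Every DAG has a faithful distribution with finite alphabets [20]. Repeat it independently in time and apply Theorem 16 with the pair (4). ∎

The same argument applies to $x_1=(a,\tilde b)$ and $x_2=(b,\tilde a)$, formed from two independent copies of (4), and excludes both orderings. So there are two processes with finite memory that no acyclic network on two nodes generates.

The absence of hidden signals is essential. We show this using two published results.

- *Weak Pinsker theorem* [21]. Given a factor of an ergodic system and $\eta>0$, there is a larger factor, of relative entropy less than $\eta$, which generates the system together with an independent white process.
- *Relative generator theorem* [22]. If a non-atomic ergodic system has entropy relative to a factor below the binary entropy of $\epsilon$, it is generated by that factor and a binary process $w$ with $P(w(0)=1)=\epsilon$.

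**Proposition 18:** Let $x$ be a weakly mixing network on $G$ with finite alphabets, let $G'$ have the pattern of $G$, and let $\epsilon>0$. There are finite-valued filters $w_v$ of $x$, with $P(w_v(0)\ne0)<\epsilon$, such that the law of $((x_v,w_v))_v$ belongs to $\mathcal M(G')$.

*Proof:* By [23], $G'$ is reached from $G$ by finitely many reversals of edges $u\to v$ with $pa(v)=A\cup\{u\}$, where $A=pa(u)$. Consider one reversal and apply the two results to the factor $(x_A,x_v)$ of $(x_A,x_u,x_v)$. They give an arbitrarily sparse binary filter $w$ of $(x_A,x_u,x_v)$ such that $(x_A,x_v,w)\rightsquigarrow x_u$. Indeed, by weak mixing the intermediate factor is either non-atomic or trivial, and in the latter case we take $w=0$.

The pair $(x_v,w)$ is a filter of $(x_A,e_u,e_v)$. Generate it first, and then generate $x_u$ with a new independent noise. This reverses the edge and preserves the law of $(x,w)$, which is again weakly mixing and finite-valued. Repeat, dividing $\epsilon$ among the reversals. ∎

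## V. A THRESHOLD IN THE MEMORY OF THE MECHANISMS

The link (4) is noiseless. We now ask whether orientation survives when, as in [1], noise is added at every node.

**Theorem 19:** Let $x$ be an additive network on $G$ with regular noises and $\sum_n\delta(n)^2<\infty$. Then its law belongs to $\mathcal M(G')$ if and only if $G'$ is an I-graph for it. In particular, every DAG with the pattern of $G$ generates it, with white noises.

*Proof:* We show by induction along a topological order that $x$ is nondegenerate. Let $\xi$ collect the predecessors of $v$, and assume that $\xi$ is nondegenerate.

Let $\tilde m(t)$ be the conditional expectation of $m_v(t)$ given $x_{pa(v)}$ on the window $[2t,0]$ if $t\le0$, and on $[1,2t-1]$ if $t\ge1$. The past of $\tilde m$ is a function of the past of $\xi$, and its future is a function of the future of $\xi$. Moreover,
$$E\sum_t|m_v(t)-\tilde m(t)|^2\le2\sum_{n\ge0}\delta(n)^2<\infty .$$
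Hence $m_v-\tilde m\in\ell^2$ almost surely. By regularity, the laws of $(\xi,m_v+e_v)$ and $(\xi,\tilde m+e_v)$ are equivalent.

In the second expression, replace the laws of $\xi$ and $e_v$ by equivalent laws under which past and future are independent. The resulting law is again equivalent, and its past and future are independent. This completes the induction.

By Lemma 12 and Theorem 11, $x_O\rightsquigarrow x_v$ with white noise for all $O$ and $v$. Lemma 5 gives the first statement. The second follows because DAGs with the same pattern have the same $d$-separations [2]. ∎

The networks on $G'$ obtained in this way need not be additive or causal.

We now build a one-way pair that barely violates the summability condition. Let $a$ be white standard Gaussian noise and let $s(t):=\operatorname{sign}a(t)$. Quantize $|a(t)|$ into a rank $r(t)\in\{1,2,\dots\}$ with $P(r(t)=k)=2^{-k}$. Let
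$$p(t):=\max\{t'<t:\ r(t')>r(t)\}$$
be the most recent time of higher rank. For a gain $\gamma>0$ define $b=(b_1,b_2)$ by
$$\begin{aligned}b_1(t)&=\gamma\,r(t)^2+\eta_1(t),\\ b_2(t)&=\gamma\,\log(1+r(t))\,s(t)\,s(p(t))+\eta_2(t),\end{aligned}\tag{5}$$
where $\eta_1,\eta_2$ are white standard Gaussian noises, independent of each other and of $a$. The mechanism is causal and even in $a$, and its output has moments of all orders.

**Proposition 20:** For every $\gamma>0$, the pair $(a,b)$ is one-way and has memory $\delta(n)=O(n^{-1/2}\log\log n)$.

*Proof:* The first line of (5) has no memory. At time $0$, the mechanism in the second line depends only on $a(-n),\dots,a(0)$, unless $p(0)<-n$. Hence
$$\delta(n)^2\le\gamma^2\sum_{k\ge1}\log^2(1+k)\,2^{-k}(1-2^{-k})^n .$$
Split the sum at $k=2\log_2n$ and use $\sum_k2^{-k}e^{-n2^{-k}}=O(1/n)$. This gives the stated rate.

The pair is a filter of white noise, so it is weakly mixing, and clearly $a\rightsquigarrow b$. By Theorem 10 it remains to show that the replica process $(b,a,a')$ is not ergodic.

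Use primes for quantities computed from $(a',b)$. In particular, (5) defines noises $\eta_1',\eta_2'$, and $(a',\eta')$ has the law of $(a,\eta)$. Let
$$t_k:=\max\{t\le0:\ r(t)\ge k\}.$$
Almost surely, for all large $k$,
$$t_k\ge-4^k,\qquad\max_{|t|\le4^k}|\eta_1(t)|\le\frac{\gamma k}2,\qquad|\eta_2(t_k)|<\gamma\log(1+k).\tag{6}$$
Indeed, the three failure probabilities are at most
$$e^{-2^k},\qquad 6\cdot4^ke^{-\gamma^2k^2/8},\qquad 2e^{-\gamma^2\log^2(1+k)/2},$$
and all are summable. The last bound uses that $t_k$ is independent of $\eta_2$. The primed version of (6) holds as well.

Take $k$ large. Both replicas produce the same $b_1$, so $|r(t)^2-r'(t)^2|\le k$ for $|t|\le4^k$. Two distinct squares, one of which is at least $k^2$, differ by at least $2k-1$. So the two ranks agree in this window wherever either is at least $k$. Hence
$$t_k=t_k',\qquad r(t_k)=r'(t_k).$$
Both replicas also produce the same $b_2(t_k)$. The last inequality in (6) then forces
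$$s(t_k)\,s(p(t_k))=s'(t_k)\,s'(p'(t_k)).\tag{7}$$

If $r(t_k)>k$, then $t_{k+1}=t_k$. If $r(t_k)=k$, then $p(t_k)=t_{k+1}=t'_{k+1}=p'(t_k)$, and (7) applies. In both cases
$$s(t_{k+1})\,s'(t_{k+1})=s(t_k)\,s'(t_k).$$
Therefore
$$H:=\lim_{k\to\infty}s(t_k)\,s'(t_k)\in\{\pm1\}$$
exists almost surely.

Moving the origin by one step changes the selected site $t_k$ for only finitely many $k$, so $H$ is invariant. Replacing $a'$ by $-a'$ preserves the replica law and changes the sign of $H$. Thus $H$ is not constant. ∎

**Theorem 21:** Let $G$ be a DAG. Consider additive networks on $G$ with vector-valued nodes, white Gaussian noises of nonsingular covariance, and $\delta(n)=O(n^{-\alpha})$.

1. If $\alpha>1/2$, the law of every such network is generated by every DAG with the pattern of $G$.
2. If $\alpha<1/2$, there is such a network, causal and faithful to $G$, whose law is generated only by the DAGs that contain $G$.

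*Proof:* Part 1 follows from Theorem 19. For part 2, repeat independently in time a faithful linear Gaussian model on $G$, which exists for generic coefficients [24]. Apply Theorem 16 with the pair (5). The result is an additive network with white Gaussian noises, and Proposition 20 bounds its memory. ∎

The gain in (5) is arbitrary. Part 2 therefore holds even when the nonlinear terms have arbitrarily small power compared with the noise.

## VI. ILLUSTRATION: ORIENTATION OF A FINITE-STATE NETWORK

Let $s$ now denote a stationary irreducible aperiodic Markov chain on a finite set $S$, and let $x(t)=\varphi(s(t))$ be its labels. Write $P_i$ for the chain started at $i$. Write $Q_\pi$ for the law of $x_{\ge0}$ when $s(0)$ has law $\pi$, and $Q_i$ when $s(0)=i$.

**Definition 22:** Two states *can meet* if there are paths of positive probability from them that have the same length, the same labels and the same final state. Probability vectors $\pi,\pi'$ are *twins* if $Q_\pi=Q_{\pi'}$ and no state in the support of $\pi$ can meet a state in the support of $\pi'$.

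**Theorem 23:** $x\rightsquigarrow s$ if and only if there are no twins. For rational transition probabilities this condition is decidable.

*Proof:* The pair $(x,s)$ is weakly mixing and dominated.

Suppose that $x\rightsquigarrow s$ and that $\pi,\pi'$ are twins. Couple the chains started from $\pi$ and $\pi'$ so that they have the same labels. At every time, their states cannot meet. A limit point of the time averages of this coupling gives a stationary process $(x,s,s')$. In it, both $(x,s)$ and $(x,s')$ have the original law, and $i=s(0)$ cannot meet $j=s'(0)$.

Almost surely, $\nu_x$ gives positive probability to both $i$ and $j$ at time $0$. By Theorem 13 and monotonicity, $\beta_x(n)\to0$ almost surely. So for large $n$ the laws of $s(n)$ under $\nu_x$, given $s(0)=i$ and given $s(0)=j$, charge a common state. Hence $i$ and $j$ can meet, a contradiction.

Conversely, suppose that $x\rightsquigarrow s$ fails. By Lemma 12 and Theorem 11, there are states $i,j$ such that
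$$\{s(0)=i,\ s'(0)=j,\ d=1\}$$
has positive probability in the replica process. The law of $x_{\ge0}$ on this event is absolutely continuous with respect to both $Q_i$ and $Q_j$. By the Markov property, the two predictions in (2) are those of $P_i(\cdot\mid x_{\ge0})$ and $P_j(\cdot\mid x_{\ge0})$. If they charged a common state at some time, we would have $d<1$.

There is therefore a set $\Omega$ of label sequences, with $Q_i(\Omega)>0$, on which $Q_i$ and $Q_j$ are equivalent and
$$P_i(s(m)=c\mid x_{\ge0})\;P_j(s(m)=c\mid x_{\ge0})=0\tag{8}$$
for all $m\ge1$ and $c\in S$.

Let $\pi_n$ and $\pi_n'$ be the laws of $s(n)$ given $x_{[0,n]}$ under $P_i$ and $P_j$. For almost every sequence in $\Omega$, Lévy's law gives
$$Q_i(\Omega\mid x_{[0,n]})\to1,\qquad Q_j(\Omega\mid x_{[0,n]})\to1.\tag{9}$$
By the Blackwell–Dubins theorem [25], the predictions of the entire future made by two equivalent laws merge in total variation almost surely. Applied to $Q_i(\cdot\mid\Omega)$ and $Q_j(\cdot\mid\Omega)$, and combined with (9), it gives $\|Q_{\pi_n}-Q_{\pi_n'}\|\to0$. Fix such a sequence and a limit point $(\pi,\pi')$ of $(\pi_n,\pi_n')$. Then $Q_\pi=Q_{\pi'}$.

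Suppose that states $k,k'$ in the two supports can meet at $c$ after $\ell$ steps. Let $\kappa>0$ be the probability of the path from $k$. For large $n$ along the subsequence, $\pi_n(k)\ge\pi(k)/2$ and $\pi'_n(k')>0$.

Let $\lambda$ be the law of the label sequence that begins with $x_{[0,n]}$, follows the meeting paths, and then continues as the chain started at $c$. Both measures
$$P_i(x_{\ge0}\in\cdot\,,\ s(n+\ell)=c),\qquad P_j(x_{\ge0}\in\cdot\,,\ s(n+\ell)=c)$$
dominate positive multiples of $\lambda$. By (8), $\lambda(\Omega)=0$. Hence
$$Q_i(\Omega^c\mid x_{[0,n]})\ge\kappa\,\pi(k)/2,$$
contrary to (9). So $\pi$ and $\pi'$ are twins.

It remains to decide whether twins exist. The pairs that can meet are found by a graph search on $S\times S$. The vectors $(Q_i(w))_{i\in S}$, for words $w$ of length at most $n$, span increasing subspaces of $\mathbb R^S$. These stabilize as soon as two consecutive ones coincide. Thus $Q_\pi=Q_{\pi'}$ is the finite linear system given by the words of length at most $|S|$. For each pair of sets with no meeting states between them, the existence of twins supported on those sets is a linear program. ∎

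Suppose now that the joint process of a network is such a chain and is faithful to its graph. As in [1], assume that its separation relation is available.

**Orientation Algorithm**

1) Compute the pattern with the Inductive Causation algorithm [2].
2) For each DAG with that pattern, choose a topological order.
3) For each initial segment $O$ of the order, label the joint state by its coordinates in $O$ and search for twins.
4) Return the DAGs for which no twins are found.

By Theorems 14 and 23, the output consists exactly of the DAGs with that pattern that generate the law. We make no claim of polynomial running time.

As an example, take the chain $(a(t),b(t))$ in (4). Its pattern is a single undirected edge. With label $b$, the point masses at $(1,1)$ and $(-1,1)$ are twins. With label $a$, any two states with the same label meet in one step, so there are no twins. The algorithm returns only $a\to b$.

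## VII. CONCLUSIONS

We have studied what the law of a fully observed acyclic network reveals when its mechanisms are only assumed to be time-invariant. In this class no two DAGs are equivalent. For weakly mixing dominated laws, the only obstruction beyond conditional independence is the non-ergodicity of conditional replicas, and for irreducible aperiodic finite Markov chains it can be detected by linear programming. With additive white Gaussian noise and vector-valued nodes, the pattern is the limit of reconstruction when the memory exponent exceeds $1/2$, and it need not be when the exponent is below $1/2$.

Our identifying examples rely on an exact sign symmetry, and we do not claim that they are typical. The critical exponent itself, and a criterion for arbitrary noises and laws that are not dominated, are left open.
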